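# The Cost of Near-Optimal Arm Identification With Strongly-Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of finding one of the best $m$ of $K$ arms, with error probability $\delta$, when an adversary sees every pull and may rewrite an $\epsilon$ fraction of the rewards. Sridhar and Devadas found a barrier at a rank of order $\epsilon K$ for elimination algorithms in this setting. We show that for unrestricted algorithms the barrier is a phase transition at $m=\epsilon K$, and we determine the cost on both sides. Let $n^*$ be the number of arms that must be drawn blindly to include a top-$m$ arm with probability $1-\delta$. If the adversary's budget applies to every prefix of the rewards, the optimal number of samples is $(1-\epsilon)^{-(1+o(1))n^*}$ below the barrier and $\Theta(\log(1/\delta))$ above it. If the budget applies to each stage of sampling, the optimal number of stages is $(1+O(\epsilon))\epsilon n^*$ below the barrier and, for $\epsilon<1/8$, $\Theta(\log\log(1/\delta))$ above it. These results hold for $\log(1/\delta)=o(K)$ and for every reward family with bounded variance, separated means and a robust mean estimator.**

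***Index Terms*—Multi-armed bandits, best arm identification, strongly-adaptive adversaries, sample complexity, round complexity.**

## I. Introduction

In best arm identification, an algorithm samples $K$ unknown distributions and tries to name the one with the largest mean [2]. A strongly-adaptive adversary sees which arms were pulled before it chooses which rewards to corrupt. It can therefore spend its whole budget on the few arms that matter.

Sridhar and Devadas [1] studied such an adversary when it may change an $\epsilon$ fraction of each stage of samples by arbitrary amounts. They measured an algorithm by the rank of the arm it returns. In their elimination model, they gave an impossibility result for rank $\epsilon K/(1+\epsilon_0)$ and an algorithm for rank roughly $\epsilon K/\epsilon_0$, where $\epsilon_0<1/2$ is the breaking point of a robust mean estimator. They left the sample complexity open, and they noted that other notions of a stage would trade communication against samples.

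This leaves a basic question: if the algorithm may sample in any way it likes, what does each rank cost? We answer it for both samples and stages. Every rank is attainable, but the cost changes abruptly at $m=\epsilon K$. With $n^*$ as in the abstract, the optimal costs are as follows.

| | $m\le(1-\gamma)\epsilon K$ | $m\ge(1+\gamma)\epsilon K$ |
|---|---|---|
| Samples (cumulative budget) | $(1-\epsilon)^{-(1+o(1))n^*}$ | $\Theta(\ln(1/\delta))$ |
| Stages (per-stage budget) | $(1+O(\epsilon))\,\epsilon n^*$ | $\Theta(\ln\ln(1/\delta))$ |

For example, finding an arm in the top $p$ fraction, for $p<\epsilon$, takes

$$(1/\delta)^{\frac{\ln(1-\epsilon)}{\ln(1-p)}+o(1)}$$

samples. At $\epsilon=0.1$, the top 11% costs $O(\ln(1/\delta))$ samples, the top 5% costs about $\delta^{-2.05}$, and the top 1% costs about $\delta^{-10.5}$. Below the barrier, no algorithm has a better exponent than one that chooses arms blindly and verifies them one at a time.

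### A. Related Work

*a) Weaker Adversaries:* In the models of Altschuler et al. [3], Mukherjee et al. [4] and Zhong et al. [5], the corruption is spread across the arms, either by assumption or by randomizing the pulls. No rank barrier appears there. Without corruption, Aziz et al. [6] and Gong and Sellke [7] study how to find an arm in a top quantile. Restricting attention to a random subset of the arms is standard in that literature, and it is also suggested in [1].

*b) Strongly-Adaptive Adversaries:* Jun et al. [8] construct attacks that depend on the current pull. Liu et al. [9] and Di and Gu [10] prove optimal or nearly optimal regret bounds against such attacks. Their bounds grow with the total magnitude of the corruption, which is unbounded here.

*c) Searching With Lies:* A budget on every prefix of the answers is the linearly bounded error model of Aslam and Dhagat [11]; see Pelc [12] for a survey. It is known from that literature that finding the exact maximum of $K$ items with certainty takes $\Theta((1-\epsilon)^{-K})$ comparisons [13], [14]. This is the closest earlier result. It is the analogue of the noiseless case $m=1$, $\delta=0$ of our problem, and the bookkeeping in Algorithm 1 belongs to that tradition. For general $m$ the adversary must hide many arms with one budget, and our lower bound has to count the sets for which it can do so.

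*d) Comparison to the Elimination Model:* The model of [1] requires every stage to eliminate an arm, and it requires every surviving arm to be liable to elimination. Its impossibility proof then considers algorithms that sample all surviving arms equally. We impose neither requirement, and our algorithms cross the barrier by sampling unequally. In addition, [1] treats an arm as uninformative once an $\epsilon_0$ fraction of its samples is corrupted. Under a variance bound, such an arm can still be located coarsely. This is why $\epsilon_0$ does not appear in the table.

*e) Techniques From Earlier Work:* The proof of Lemma 3 is a demimartingale argument in the sense of Newman and Wright [15]. Alon et al. [16] used inequalities of Samuels–Feige type to count subsets of small weight. Greedy sampling was shown to be effective with many uncorrupted arms in [17], [18]. The halving step of Algorithm 4 follows [1], [2].

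### B. Paper Overview

Section II defines the model and states the two main theorems. Section III proves their lower bounds, and Section IV gives the matching algorithms. Section V describes what remains open.

## II. Model and Preliminaries

### A. Strongly-Adaptive Arm Identification

An *instance* assigns to each arm $i\in[K]$ a distribution with mean $\mu_i$ from a known family $\mathcal P$. Pulls produce independent rewards. The arm with the $j$-th largest mean has *rank* $j$.

The instance is fixed first. The adversary knows the instance, the algorithm and the algorithm's coins. It may replace rewards by arbitrary real numbers, subject to one of two budgets.

1) **Cumulative budget.** The algorithm pulls one arm at a time. The adversary sees the arm and its reward before deciding whether to replace it. For every $t$, at most $\epsilon t$ of the first $t$ rewards are replaced.
2) **Per-stage budget** [1]. In each stage the algorithm requests a batch of $N$ pulls, for any $N$ it chooses. The adversary sees the whole batch and replaces at most $\lfloor\epsilon N\rfloor$ of its rewards.

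The cumulative budget lets the adversary save what it does not spend, so the algorithm gains nothing from short stages.

An algorithm is *$(m,\delta)$-correct* if, for every instance and adversary, it returns an arm of rank at most $m$ with probability at least $1-\delta$. Let $T^*$ be the least worst-case number of pulls of such an algorithm under the cumulative budget. Let $R^*$ be the least worst-case number of stages under the per-stage budget. We assume that every run makes at least one pull.

### B. Assumptions

1) **Minimum Gap:** Any two means in an instance differ by more than a known $\Delta>0$. Instances exist for every $K$.
2) **Robust Estimator:** There are an estimator and a number $\epsilon_0\le1/2$ with the following property. For each $\epsilon'<\epsilon_0$ there is a constant $C_{\epsilon'}$ such that, given $s\ge C_{\epsilon'}\ln(2/\beta)$ samples from any member of $\mathcal P$, with probability at least $1-\beta$ the estimate is within $\Delta/2$ of the mean however $\epsilon's$ or fewer samples are changed.
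3) **Upper Bound on Corruption:** The value $\epsilon\in(0,\epsilon_0)$ is known.
4) **Bounded Variance:** Every member of $\mathcal P$ has variance at most a known $V$.

The first three are the assumptions of [1], with the logarithmic sample size used in its experiments. The fourth is additional, although [1] also uses a known variance to construct its estimator. Gaussians of variance $V$ qualify, with the median as the estimator and $\epsilon_0=\Phi(\Delta/(2\sqrt V))-1/2$.

Constants in asymptotic notation may depend on these fixed quantities and on the constants $\gamma,\zeta$ below. They never depend on $K$, $m$ or $\delta$.

### C. A Naïve Benchmark and the Main Results

A uniformly random set of $n$ arms misses the top $m$ with probability $q(n)=\binom{K-n}{m}/\binom Km$. For $n\le K-m+1$,

$$q(n)=\prod_{j=0}^{n-1}\Big(1-\frac m{K-j}\Big)=\prod_{j=0}^{m-1}\Big(1-\frac n{K-j}\Big).\tag{1}$$

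Define $n^*=\min\{n:q(n)\le\delta\}$. The second product gives

$$(K-m+1)(1-\delta^{1/m})\le n^*\le\lceil K(1-\delta^{1/m})\rceil .$$

Thus, for $m\le K/2$ and $\delta\le1/2$,

$$n^*=\Theta\big(\min\{K,\ (K/m)\ln(1/\delta)\}\big).\tag{2}$$

By the *standard regime* we mean any sequence of problems with

$$K\to\infty,\qquad 1\le m\le K/2,\qquad \delta\le1/2,\qquad \ln(1/\delta)=o(K),\qquad n^*\to\infty .$$

The last condition holds whenever $\delta\to0$ or $m=o(K)$. Fix $\gamma\in(0,1)$.

**Theorem 1.** *In the standard regime:*

*(a) If $m\le(1-\gamma)\epsilon K$, then $T^*=(1-\epsilon)^{-(1+o(1))n^*}$.*

*(b) If $m\ge(1+\gamma)\epsilon K$, then $T^*=\Theta(\ln(1/\delta))$.*

**Theorem 2.** *In the standard regime:*

*(a) If $m\le(1-\gamma)\epsilon K$, then $R^*=\Theta(n^*)$. If also $\epsilon\le\gamma$, then*

$$\ln(1+\epsilon)-o(1)\le\frac{R^*}{n^*}\le\frac{\epsilon}{1-2\epsilon}+o(1).$$

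*(b) If $m\ge(1+\gamma)\epsilon K$ and $\epsilon<1/8$, then $R^*=\Theta(\ln\ln(1/\delta))$.*

Theorem 1 follows from Theorems 3, 5 and 6 below. Theorem 2 follows from Theorems 4 and 7. The condition $\epsilon<1/8$ covers the whole range $\epsilon\le\epsilon_0/4$ of the main algorithm of [1].

If $m/K\to p>0$, then (1) gives $n^*\sim\ln\delta/\ln(1-p)$, which yields the power law in Section I. If $\ln(1/\delta)\ll m\ll K$, then $n^*\sim(K/m)\ln(1/\delta)$. In that range, for small $\epsilon$, the best attainable rank is about $\epsilon K\ln(1/\delta)/\ln T$ with $T$ samples and about $\epsilon K\ln(1/\delta)/R$ with $R$ stages.

## III. Impossibility Results

We use three known results.

- **Harris's inequality** [19]. Two nonincreasing functions of finitely many independent bits have nonnegative covariance.
- **The Kruskal–Katona theorem** [20], [21]. For integers $y\ge j\ge m$, a family of at least $\binom yj$ sets of size $j$ has at least $\binom ym$ distinct subsets of size $m$.
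- **Feige's inequality**, conjectured in [22] and proved in [23], [24]. If $Y$ is a sum of independent nonnegative variables, each of mean at most 1, then $\Pr[Y<\mathbb EY+1]\ge1/e$. We need this only for the constant $\ln(1+\epsilon)$.

Take an instance $P_1,\dots,P_{2K}$ with $2K$ arms, numbered so that the last $K$ have the largest means. For $S\subseteq[K]$, let $I_S$ be the instance in which arm $i$ has distribution $P_{K+i}$ if $i\in S$ and $P_i$ otherwise. The top $|S|$ arms of $I_S$ are exactly those in $S$.

The *reference run* of an algorithm is its run on $I_\emptyset$ with no corruption. Given this run, call $S$ **concealable** if it does not contain the returned arm and the budget would allow every reward from the arms in $S$ to be replaced.

The concealable sets form a random family $\mathcal F$ that is closed under taking subsets. Let $\mathcal F_j$ denote its members of size $j$. Let $\phi(p)$ be the probability, given the reference run, that $S\in\mathcal F$ when each arm belongs to $S$ independently with probability $p$.

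We will estimate $\phi(p)$ only for $p$ at or near the critical value $\epsilon$. The next lemma converts this one estimate into a bound for every smaller rank.

**Lemma 1.** *Let $p\in(0,1)$ and $n\in\{0,\dots,K\}$ satisfy*

$$\Pr[\mathrm{Bin}(K,p)<m]\le(1-p)^n.\tag{3}$$

*Under either budget, every $(m,\delta)$-correct algorithm satisfies*

$$\delta\ge q(n)\cdot\Pr[\phi(p)>2(1-p)^n].$$

*Proof.* On $I_S$, let the adversary replace each reward of each arm $i\in S$ by a fresh draw from $P_i$, for as long as the budget permits. Couple these draws, the other rewards and the coins with those of the reference run. If $S\in\mathcal F$, the budget always suffices, so the two runs coincide and the returned arm lies outside $S$. Averaging over all $S$ of size $m$ gives

$$\delta\ge\mathbb E|\mathcal F_m|\Big/\binom Km.\tag{4}$$

It remains to show that $\phi(p)>2(1-p)^n$ implies $|\mathcal F_m|\ge\binom{K-n}m$. Suppose that $|\mathcal F_m|<\binom{K-n}{m}$. Since $\mathcal F$ is closed under subsets, it has no member of size greater than $K-n$. By Kruskal–Katona, $|\mathcal F_j|\le\binom{K-n}j$ for $m\le j\le K-n$. Therefore

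$$\phi(p)\le\Pr[\mathrm{Bin}(K,p)<m]+\sum_{j=0}^{K-n}\binom{K-n}jp^j(1-p)^{K-j}\le2(1-p)^n.\qquad\square$$

We use Lemma 1 in the following asymptotic form, proved in Appendix A.

**Lemma 2.** *In the standard regime, fix $p\le1/2$ with $\limsup m/K<p$. Suppose a sequence of $(m,\delta)$-correct algorithms satisfies $\phi(p)\ge e^{-\Lambda}$ with probability $1-o(1)$, where $\Lambda$ is nonrandom. Then*

$$\Lambda\ge(1-o(1))\,n^*\ln\frac1{1-p}.$$

The key estimate is that a random set of critical density stays within the cumulative budget with probability $\Omega(1/T)$, whatever the sequence of pulls.

**Lemma 3.** *Let $i_1,\dots,i_T$ be any sequence of arms, with repetitions allowed. Let $S$ contain each arm independently with probability $\epsilon$. Then*

$$\Pr\big[\,|\{u\le t:i_u\in S\}|\le\epsilon t\ \text{ for all }t\le T\,\big]\ge\frac{1-\epsilon}T.$$

*Proof.* Let $X_i$ be the indicator of $i\in S$, and let $M_t=\sum_{u\le t}(\epsilon-X_{i_u})$ be the unspent budget. Let $A_t$ be the indicator that $M_1,\dots,M_t$ are all nonnegative.

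For $t\ge2$ we have $M_tA_t\ge M_tA_{t-1}$, because $A_t$ and $A_{t-1}$ differ only when $M_t<0$. Both $A_{t-1}$ and $\epsilon-X_{i_t}$ are nonincreasing functions of the $X_i$, and the latter has mean zero. Harris's inequality gives

$$\mathbb E[M_tA_t]\ge\mathbb E[M_{t-1}A_{t-1}]+\mathbb E[(\epsilon-X_{i_t})A_{t-1}]\ge\mathbb E[M_{t-1}A_{t-1}].$$

Since $M_T\le\epsilon T$, we obtain

$$\epsilon T\cdot\mathbb EA_T\ge\mathbb E[M_TA_T]\ge\mathbb E[M_1A_1]=\epsilon(1-\epsilon).\qquad\square$$

**Theorem 3.** *In the standard regime, $T^*=\Omega(\ln(1/\delta))$. If $m\le(1-\gamma)\epsilon K$, then for any $(m,\delta)$-correct algorithm under the cumulative budget, the number $T_0$ of pulls in the reference run satisfies*

$$\mathbb ET_0\ge(1-\epsilon)^{-(1-o(1))n^*}.$$

*Proof.* Any set that avoids the pulled arms and the returned arm is concealable. So (4) gives $T^*+1\ge n^*$, and the first claim follows from (2).

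For the second claim, Lemma 3 and Harris's inequality give $\phi(\epsilon)\ge(1-\epsilon)^2/T_0$. The extra factor $1-\epsilon$ accounts for the returned arm. By Markov's inequality, $T_0\le n^*\,\mathbb ET_0$ with probability $1-o(1)$. Lemma 2 with $p=\epsilon$ now gives

$$\ln\mathbb ET_0+\ln n^*+O(1)\ge(1-o(1))\,n^*\ln\frac1{1-\epsilon}.\qquad\square$$

This cost is paid in a run with *no corruption*. If the means in $\mathcal P$ are unbounded above, as they are for Gaussians, every instance can serve as $I_\emptyset$. Sridhar and Devadas asked for an algorithm that is robust to strong attacks but cheap against weak ones. Under the cumulative budget, Theorem 3 rules this out for ranks below the barrier.

**Theorem 4.** *In the standard regime, $R^*=\Omega(n^*)$ if $m\le(1-\gamma)\epsilon K$. If also $\epsilon\le\gamma$, then $R^*\ge(1-o(1))\,n^*\ln(1+\epsilon)$. For every $m\le K/2$,*

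$$\Big(1+\frac2\epsilon\Big)^{R^*}\ge\min\Big\{\frac K4,\ \frac{\ln(1/\delta)}{\ln(8/\epsilon)}\Big\}.\tag{5}$$

*Proof.* Consider a stage of the reference run with $N$ pulls, of which $a_i$ go to arm $i$. Let the indicators $X_i$ of $S$ be independent with mean $p$. The budget of this stage suffices when $\sum_ia_iX_i\le\epsilon N$, which is a nonincreasing event.

For $p=(1-\gamma/2)\epsilon$, Markov's inequality shows that this event has probability at least $\gamma/2$. Harris's inequality gives $\phi(p)\ge(1-p)(\gamma/2)^{R^*}$, and Lemma 2 gives $R^*=\Omega(n^*)$.

Now let $\epsilon\le\gamma$ and $p=\epsilon/(1+\epsilon)$, so that $m/K\le(1-\gamma^2)p$. Put

$$B=\lfloor\epsilon N\rfloor+1,\qquad Y_i=\frac{X_i\min\{a_i,B\}}{pB}.$$

Each $Y_i$ has mean at most 1, and the means sum to at most $N/B<1/\epsilon$. By Feige's inequality, $\sum_iY_i<1+1/\epsilon=1/p$ with probability at least $1/e$. On that event $\sum_iX_i\min\{a_i,B\}<B$, which forces $\sum_ia_iX_i\le B-1\le\epsilon N$. Hence $\phi(p)\ge(1-p)e^{-R^*}$. Since $1/(1-p)=1+\epsilon$, Lemma 2 gives the second claim.

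Inequality (5) is proved in Appendix B. □

## IV. Robust Identification Algorithms

### A. Two Preliminary Lemmas

Each of our algorithms first locates arms coarsely, using only the variance bound. It then applies the robust estimator to a constant number of finalists.

Fix a constant $\zeta>0$ small enough that $\alpha=\epsilon+2\zeta<1/2$. Set

$$\rho=\sqrt{2V/\zeta},\qquad J=\lfloor4\rho/\Delta\rfloor+1.$$

An interval of length $4\rho$ contains at most $J$ means. Call an observed reward a **stray** if it is more than $\rho$ away from the mean of its arm, whether through noise or through corruption.

**Lemma 4.** *Let $\sigma>0$. Under the cumulative budget, with probability at least $1-e^{-\sigma}$,*

$$\text{for all }t,\text{ at most }\alpha t+\sigma\text{ of the first }t\text{ rewards are strays.}\tag{6}$$

*Under the per-stage budget, a stage of $N\ge\sigma/\zeta$ pulls has at most $\alpha N$ strays with probability at least $1-e^{-\sigma}$.*

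**Lemma 5.** *Let $\sigma\ge1$. There is a procedure, the* playoff, *that finds the best of $O(1)$ given arms with probability at least $1-e^{-\sigma}$. Under the cumulative budget it uses $O(t+\sigma)$ pulls, where $t$ is the number of earlier pulls. Under the per-stage budget it uses $O(1)$ stages.*

Both proofs are in Appendix C.

### B. Sampling Below the Barrier

Algorithm 1 maintains an upper bound $b$ on the adversary's savings. An adversary that delays a decision produces inconsistent rewards, and these are deducted from $b$.

---

**Algorithm 1** Sequential Verification

**Input:** $n$, $\sigma$.

1) Choose $n$ arms uniformly at random, and set $b=\sigma$.
2) For each chosen arm $i$ in turn:
   a) Pull it repeatedly. After $j$ pulls, let $c_j$ be the minimum, over closed intervals of length $2\rho$, of the number of its rewards outside the interval.
   b) Stop at the first $j$ with $j-c_j>b+\alpha j$.
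   c) Let $\theta_i$ be the center of a minimizing interval. Replace $b$ by $b+\alpha j-c_j$.
3) Return the winner of a playoff among the $J$ arms with the largest $\theta_i$.

---

**Lemma 6.** *If (6) holds, then $|\theta_i-\mu_i|\le2\rho$ for every chosen arm, and the number of pulls in step 2 is at most*

$$\frac{2(\sigma+1)}{\alpha(1-2\alpha)}(1-\alpha)^{-n}.$$

*Proof.* An arm has at least $c_j$ strays among its first $j$ rewards, since $[\mu_i-\rho,\mu_i+\rho]$ is one of the candidate intervals. When an arm is started after $t$ pulls, $b$ equals $\sigma+\alpha t$ minus the sum of the final values of $c$ for the earlier arms. By (6), the current arm therefore has at most $b+\alpha j$ strays among its first $j$ rewards. In particular, $b\ge0$ and $c_j\le b+\alpha j$.

When the arm stops, its interval contains more than $b+\alpha j$ rewards. One of them is not a stray, so $|\theta_i-\mu_i|\le2\rho$.

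If the arm has not stopped after $k\ge0$ pulls, then, with $c_0=0$,

$$(1-\alpha)k\le b+c_k.\tag{7}$$

Together with $c_k\le b+\alpha k$, this gives $k\le2b/(1-2\alpha)$. So the arm stops after $j\le2(b+1)/(1-2\alpha)$ pulls.

Now apply (7) with $k=j-1$. Since $c_j\ge c_k$ and $\alpha<1/2$, the new value $b'$ satisfies

$$b'\le b+\alpha+\frac{\alpha}{1-\alpha}(b+c_k)-c_k\le\frac b{1-\alpha}+\alpha .$$

Hence $b'+1\le(b+1)/(1-\alpha)$. Summing the resulting geometric series over the $n$ arms proves the bound. □

**Theorem 5.** *In the standard regime, $T^*\le(1-\epsilon)^{-(1+o(1))n^*}$.*

*Proof.* Run Algorithm 1 with $n=\min\{K,n^*+1\}$ and $\sigma=\ln(2K/(m\delta))$. Return an arbitrary arm if step 2 would exceed the bound in Lemma 6.

By (1), the chosen arms miss the top $m$ with probability at most $\delta(1-m/K)$. Suppose that (6) holds. Any arm whose $\theta_i$ is at least that of the best chosen arm then has a mean within $4\rho$ of that arm's mean. So the best chosen arm is among the $J$ finalists. The total error is at most $\delta(1-m/K)+2e^{-\sigma}=\delta$.

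By (2), $\sigma=O(n^*)$. Lemmas 5 and 6 therefore give $T^*=O(n^*(1-\alpha)^{-n^*})$. The theorem follows because $\zeta$ can be any sufficiently small constant. □

### C. Sampling Above the Barrier

Above the barrier, it suffices to pull the arm that currently looks best. When $h=1$, the index in Algorithm 2 is the sample median.

---

**Algorithm 2** Greedy Median Search

**Input:** $n$, $h$.

1) Choose $n$ arms uniformly at random, and pull each of them $h$ times.
2) The *index* of an arm with $t_i$ rewards is its $(\lfloor(t_i-h)/2\rfloor+1)$-th largest reward. Repeatedly pull an arm of largest index, until the total number of pulls is $t^*=\lceil4nh/(1-2\alpha)\rceil$.
3) Return the winner of a playoff among the $J'=\lceil2(J+1)/(1-2\alpha)\rceil$ most pulled arms.

---

The guarantee holds for arbitrarily small $\delta$. It also improves automatically when the adversary is weaker than the known bound $\epsilon$.

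**Theorem 6.** *Fix $\gamma'\in(0,1/2]$. For all sufficiently large $K$ and all $\delta\le1/2$, Algorithm 2 can be run with $O(\ln(1/\delta))$ pulls so that the following holds. For every $\tilde\epsilon\in[0,\epsilon]$ and every adversary with cumulative budget $\tilde\epsilon$, it returns an arm of rank at most $(\tilde\epsilon+\gamma')K$ with probability at least $1-\delta$.*

*Proof.* Take $\zeta\le\gamma'/6$, and for a large constant $C$ set

$$\sigma=\ln(3/\delta),\qquad n=\min\{K,\lceil C\sigma\rceil\},\qquad h=\lceil\sigma/(\zeta n)\rceil .$$

Then $\sigma\le\zeta nh$ and $nh=O(\sigma)$, so the algorithm makes $O(\sigma)$ pulls. By Lemma 4, except with probability $\delta/3$, condition (6) holds with $\tilde\alpha=\tilde\epsilon+2\zeta$ in place of $\alpha$. Assume that it does.

We use two consequences of the definition of the index.

*Fact 1:* If the index of arm $i$ is below $\mu_i-\rho$, the arm has at least $(t_i+h)/2$ strays.

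*Fact 2:* If every pull of arm $i$ in step 2 was made while its index exceeded $\mu_i+\rho$, the arm has at least $(t_i-h)/2$ strays. This is trivial for $t_i=h$. Otherwise, the arm had at least $\lfloor(t_i-1-h)/2\rfloor+1$ strays before its latest pull.

Let $v_t$ be the largest index after $t$ pulls, and let $v=\min_{nh\le t\le t^*}v_t$. Let $G=\lfloor(\tilde\alpha+2\zeta)n\rfloor+1\le n$, and let $\mu'$ be the $G$-th largest mean among the chosen arms.

*Step 1: $v\ge\mu'-O(1)$.* Put $Q=\lceil t^*/(\zeta nh)\rceil=O(1)$. Consider the closed intervals of radius $\rho$ centered at $\mu'-j(2\rho+\Delta)$, for $j=1,\dots,Q$. They are disjoint and lie below $\mu'$. For one of them, with center $u$, the arms with means in the interval receive at most $\zeta nh$ pulls in total.

Suppose that $v<u$, and let $t\ge nh$ be the first time at which $v_t<u$. At time $t$, Fact 1 applies to all arms with $\mu_i>u+\rho$, and there are at least $G$ of them. Fact 2 applies to all arms with $\mu_i<u-\rho$. Counting strays gives

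$$Gh+\frac{t-\zeta nh-nh}2\le\tilde\alpha t+\sigma .$$

Since $t\ge nh$, $\tilde\alpha<1/2$ and $\sigma\le\zeta nh$, this implies $G\le(\tilde\alpha+3\zeta/2)n$. That contradicts the definition of $G$, so $v\ge u$.

*Step 2: some finalist has mean at least $v-\rho$.* At a time when $v_t=v$, no index exceeds $v$. From then on, at most one index exceeds $v$ at any time, since an arm with such an index is the one pulled next.

Let $W$ consist of the arms with means in $[v-\rho,v+\rho]$, together with any arm whose mean exceeds $v+\rho$ and whose final index exceeds $v$. Then $|W|\le J+1$. By Facts 1 and 2, every other arm has at least $(t_i-h)/2$ strays at time $t^*$. The number of pulls outside $W$ is therefore at most

$$nh+2(\alpha t^*+\sigma)\le2\alpha t^*+2nh\le t^*-\frac{(1-2\alpha)t^*}2 .$$

So some arm in $W$ has at least $t^*/J'$ pulls. It is a finalist, and its mean is at least $v-\rho$.

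*Step 3: the rank.* The playoff fails with probability at most $\delta/3$. If it succeeds, Steps 1 and 2 and the minimum gap show that the winner has rank at most $(\tilde\epsilon+4\zeta)n+O(1)$ among the chosen arms.

By Hoeffding's inequality for sampling without replacement, at least $(\tilde\epsilon+5\zeta)n-1$ chosen arms have overall rank at most $(\tilde\epsilon+\gamma')K$, except with probability $e^{-2\zeta^2n}$. If $n=K$, this holds with certainty. For large $C$ and $K$, the exceptional probability is at most $\delta/3$, and $\zeta n$ exceeds the additive constants. □

Taking $\gamma'=\gamma\epsilon$ gives the upper bound in Theorem 1(b).

### D. Staged Algorithms

For the per-stage budget, let $k=\lceil1/\epsilon\rceil-1\ge2$. Since $k\epsilon<1$, we can choose $\zeta$ so that $k\alpha<1$.

---

**Algorithm 3** Staged Verification

**Input:** $n$, $\sigma$.

1) Choose $n$ arms uniformly at random.
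2) While at least $k$ chosen arms have no accepted estimate:
   a) In one stage, pull $k$ of them $s=\lceil\sigma/\zeta\rceil$ times each.
   b) For each of these arms, find a closed interval of length $2\rho$ that excludes as few of its $s$ new rewards as possible. Let $\theta_i$ be its center and $c_i$ the number excluded.
   c) Accept $\theta_i$ for all of these arms except one with the largest $c_i$.
3) Return the winner of a playoff among the $J$ arms with the largest accepted estimates and the arms with no accepted estimate.

---

**Algorithm 4** Halving From Several Shortlists

**Input:** $n$, $\sigma$.

1) Choose $n$ arms uniformly at random. Pull each once, in one stage, and sort them by decreasing reward.
2) Let $\ell=\lfloor\zeta n\rfloor$. For $j=1,\dots,\lceil n/\ell\rceil$:
   a) Form the list of the first $\min\{n,j\ell\}$ arms.
   b) While the list has $L>1$ arms, pull each $\lceil\sigma/\zeta\rceil$ times in one stage. Keep the $\lceil L/2\rceil$ arms with the largest medians in that stage.
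3) Return the winner of a playoff among the survivors of the lists.

---

**Theorem 7.** *In the standard regime, $R^*\le\epsilon n^*/(1-2\epsilon)+O(1)$. If $m\ge(1+\gamma)\epsilon K$ and $\epsilon<1/8$, then $R^*=O(\ln\ln(1/\delta))$.*

*Proof.* For the first claim, run Algorithm 3 with $n=\min\{K,n^*+1\}$ and $\sigma=\ln((n+1)K/(m\delta))$. It uses at most $n/(k-1)+O(1)$ stages, and $k-1\ge1/\epsilon-2$.

By Lemma 4, except with probability $ne^{-\sigma}$, each stage in step 2 has at most $\alpha ks<s$ strays. Suppose that $|\theta_i-\mu_i|>2\rho$ in such a stage. Then all $s-c_i$ rewards in the interval of arm $i$ are strays. Every other arm $j$ in the stage has fewer than $c_i$ strays, so $c_j<c_i$, and $\theta_i$ is not accepted.

Thus all accepted estimates are within $2\rho$ of their means. As in Theorem 5, the best chosen arm reaches the playoff. The total error is at most $\delta(1-m/K)+(n+1)e^{-\sigma}=\delta$.

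For the second claim, note that $\delta\to0$ by (2). Choose $\zeta\le\gamma\epsilon/5$ with $\alpha<1/8$. Run Algorithm 4 with $\sigma=2\ln(1/\delta)$ and $n=\lceil\sigma/\zeta^2\rceil$, which is at most $K$ for large $K$. There are $O(1)$ lists and hence $O(\ln n)$ stages. Except with probability $O(\delta^2\ln n)\le\delta$, the following three events all occur:

- At most an $\alpha$ fraction of the rewards in each stage of steps 1 and 2 are strays.
- The playoff succeeds.
- At least $(\epsilon+4\zeta)n$ chosen arms have rank at most $m$.

*A good list exists.* Let $G=\lceil(\alpha+\zeta)n\rceil$, and let $\mu'$ be the $G$-th largest mean among the chosen arms. The arms whose first reward is at least $\mu'-\rho$ form a prefix $A$ of the sorted order. Each of the top $G$ arms outside $A$ accounts for a stray, and so does each arm in $A$ with mean below $\mu'-2\rho$. Within $A$, the arms with mean at least $\mu'-2\rho$ therefore outnumber the rest by at least $G-\alpha n\ge\ell$. They still form at least half of the shortest list that contains $A$.

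*Halving preserves a good half.* Suppose that at least half of a list of $L$ arms have mean at least $w$. Call an arm *accurate* if its median is within $\rho$ of its mean. At least half the rewards of an inaccurate arm are strays, so at most $2\alpha L<L/4$ arms are inaccurate. There are two cases.

1) Every accurate arm with mean at least $w$ is kept. There are more than $L/4$ such arms, hence at least $(L+1)/4\ge\lceil L/2\rceil/2$.
2) One of those arms is dropped. Then every kept arm has median at least $w-\rho$, so every accurate kept arm has mean at least $w-2\rho$. There are more than $\lceil L/2\rceil-L/4\ge\lceil L/2\rceil/2$ accurate kept arms.

In both cases, at least half of the kept arms have mean at least $w-2\rho$.

By induction, the survivor of the good list has mean at least $\mu'-O(\ln n)$. The winner therefore has rank at most $(\epsilon+3\zeta)n+O(\ln n)$ among the chosen arms. For large $n$ this is at most $(\epsilon+4\zeta)n$, so its overall rank is at most $m$. □

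## V. Discussion and Conclusions

*a) Future Work:* Our theorems do not describe the critical window $m=(1\pm o(1))\epsilon K$, or the exact exponent when $\ln(1/\delta)$ is comparable to $K$. The two constants in Theorem 2(a) differ by a factor $1+O(\epsilon)$, and Theorem 2(b) is proved only for $\epsilon<1/8$. The minimum gap is used to reduce the final decision to a constant number of arms. It would be interesting to find the corresponding law when many means are close together.

*b) Contributions:* We determined the cost of each rank, outside the critical window, against a strongly-adaptive adversary. For rewards of bounded variance, the barrier lies at $\epsilon K$ and does not depend on the estimator's breaking point. Above it, $\Theta(\ln(1/\delta))$ samples are necessary and sufficient. Below it, each of the $n^*$ arms of a blind search costs a factor $1/(1-\epsilon)$ in samples, or about $\epsilon$ stages. The lower bounds apply to all algorithms, and the upper bounds hold even when the adversary sees the algorithm's coins.

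## Appendix A: Proof of Lemma 2

*Proof.* Fix $\xi\in(0,1)$, and let $n=\lfloor(1-\xi)(n^*-1)\rfloor$. We first check that (3) holds for large $K$. By passing to subsequences, we may assume that $m/K\to x<p$.

If $x>0$, then $n=O(\ln(1/\delta))=o(K)$ by (2). The left side of (3) is $e^{-\Omega(K)}$ by Hoeffding's inequality, so (3) holds.

If $x=0$, then $p\le1-p$ gives

$$\Pr[\mathrm{Bin}(K,p)<m]\le(1-p)^K\sum_{j<m}\binom Kj=(1-p)^Ke^{o(K)}.$$

Since $n\le(1-\xi)K$, (3) holds in this case too.

The factors in the first product in (1) are decreasing, so $q(j)^{1/j}$ is nonincreasing in $j$. Hence

$$q(n)\ge q(n^*-1)^{1-\xi}>\delta^{1-\xi}\ge2^\xi\delta .$$

By Lemma 1, $\phi(p)\le2(1-p)^n$ with probability at least $1-2^{-\xi}$. For large $K$, this event intersects the event $\phi(p)\ge e^{-\Lambda}$. Therefore $\Lambda\ge n\ln\frac1{1-p}-\ln2$. The lemma follows because $n^*\to\infty$ and $\xi$ is arbitrary. □

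## Appendix B: Proof of Inequality (5)

*Proof.* Consider an $(m,\delta)$-correct algorithm with $R$ stages, treating unused stages as empty. Put $d_r=(1+2/\epsilon)^{R-r}$ for $0\le r\le R$. We may assume that $d_0\le K/4$.

Call an arm *heavy* in stage $r$ if it receives more than an $\epsilon/(2d_r)$ fraction of that stage's pulls. At most $2d_r/\epsilon=d_{r-1}-d_r$ arms are heavy in stage $r$. Let $H_r$ be the set of arms that are heavy in at least one of the first $r$ stages, with $H_0=\emptyset$.

Define a *decoy run* of the algorithm as follows. In stage $r$, arm $i$ shows draws from $P_i$ if $i\in H_r$, and draws from $P_{K+i}$ otherwise. Let $H$ consist of $H_R$ and the returned arm. Then

$$|H\setminus H_r|\le1+\sum_{u>r}(d_{u-1}-d_u)=d_r .$$

In particular, $|H|\le d_0$, and the arms in $H\setminus H_r$ receive at most an $\epsilon/2$ fraction of the pulls in stage $r$.

Independently of the decoy run, let $D$ contain each arm independently with probability $\epsilon/4$. Consider the event that all of the following hold:

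1) $H\subseteq D$.
2) In each stage, $D\setminus H$ receives at most an $\epsilon/2$ fraction of the pulls.
3) $|D\setminus H|\le\epsilon K/2$.

Condition on the decoy run. The $R+1$ requirements in items 2 and 3 are nonincreasing events that are independent of item 1. Each has probability at least $1/2$ by Markov's inequality. By Harris's inequality and $d_0\ge R+1$, the whole event has probability at least

$$(\epsilon/4)^{d_0}\,2^{-(R+1)}\ge(\epsilon/8)^{d_0}.$$

Now run the algorithm on $I_{[K]\setminus D}$. In stage $r$, the adversary computes $H_r$ from the pulls so far. It replaces the rewards of each arm $i\in D\setminus H_r$ by draws from $P_{K+i}$, if the budget permits. Couple all draws and coins with those of the decoy run.

On the event above, the budget always suffices and the two runs coincide. The returned arm lies in $D$, which consists of the $|D|\le K/2$ worst arms, so its rank exceeds $m$. Averaging over $D$ gives $\delta\ge(\epsilon/8)^{d_0}$, which proves (5). □

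## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $Z_t$ count the rewards among the first $t$ that, before corruption, are more than $\rho$ from their means. By Chebyshev's inequality, each reward has this property with conditional probability at most $\zeta/2$. Since $1+(e-1)\zeta/2\le e^\zeta$, the process $e^{Z_t-\zeta t}$ is a nonnegative supermartingale.

By Ville's inequality, $Z_t\le\zeta t+\sigma$ for all $t$ with probability at least $1-e^{-\sigma}$. Every stray was either replaced or is counted by $Z_t$, which gives (6). The same argument within one stage bounds its strays by $(\epsilon+\zeta)N+\sigma\le\alpha N$. □

*Proof of Lemma 5.* Let there be $F=O(1)$ finalists, and fix $\epsilon'\in(\epsilon,\epsilon_0)$. We pull each finalist $s$ times in a row, where $s\ge C_{\epsilon'}\ln(2Fe^\sigma)$.

Under the per-stage budget, each finalist gets its own stage. Under the cumulative budget, we take the least such $s$ that also satisfies $\epsilon(t'+s)\le\epsilon's$, where $t'$ is the number of pulls made so far. Then $s=O(t'+\sigma)$, so the $F$ finalists use $O(t+\sigma)$ pulls in total.

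In both cases, at most $\epsilon's$ of a finalist's $s$ new rewards are replaced. By Assumption 2 and a union bound, all $F$ estimates are within $\Delta/2$ of their means with probability at least $1-e^{-\sigma}$. Since the means differ by more than $\Delta$, the largest estimate belongs to the best finalist. □
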